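# The quantization error of isotropic total variation minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

If a discrete total variation satisfies the coarea formula, restricting the grey levels to multiples of $\delta$ merely rounds the Rudin–Osher–Fatemi solution. We ask what happens with the usual isotropic forward-difference energy in two dimensions. In the limit of fine grids, the $L^2$ error is $O((\delta\log(1/\delta))^{1/3})$ for every bounded image. This order is exact for every Lipschitz image whose denoised version is not a function of a single coordinate. On large, gently sloping ramps, the presence of the logarithm depends on the arithmetic of the direction. Finally, no convex one-homogeneous discretization of the Euclidean total variation with a finite stencil admits a uniform $O(\delta)$ bound in the maximum norm.

## 1 Introduction

The subject of this note is the distance between the solutions of

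$$\min_{w\in\mathbb R^\Lambda}\ \lambda J(w)+\frac12\sum_{x\in\Lambda}|w(x)-g(x)|^2 \tag{1}$$

and

$$\min_{z\in(\delta\mathbb Z)^\Lambda}\ \lambda J(z)+\frac12\sum_{x\in\Lambda}|z(x)-g(x)|^2 , \tag{2}$$

where $\Lambda=\{0,\dots,N-1\}^2$ and $J$ is a discrete total variation. Problem (1) is the denoising model of Rudin, Osher and Fatemi [13], and (2) is its quantized version.

Chambolle [3, Section 2.5] proved that if $J$ is convex and satisfies the coarea formula, every solution of (2) is obtained by moving each value of $w$ to a nearest level. Hence $|z-w|\le\delta/2$ at every pixel, whatever $g$, $\lambda$ and $N$ (see also Darbon and Sigelle [7]). The same paper uses the isotropic energy

$$J_{iso}(w)=\sum_x\sqrt{(w(x+e_1)-w(x))^2+(w(x+e_2)-w(x))^2},$$

and notes that it has no coarea formula, although the continuous total variation which it approximates has one. It is natural to ask whether (2) is still close to a rounding of (1) when $J=J_{iso}$.

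It is not. Sample a fixed image on finer and finer grids, and put

$$\varepsilon=\big(\delta\log(1/\delta)\big)^{1/3}.$$

We prove that, for small $\delta$, the limiting $L^2$ distance between $z$ and $w$ is at most $C\varepsilon$ for every bounded image. It is at least $c\,\varepsilon$ unless the directions of the absolutely continuous part of the gradient of the denoised image are confined to a null set (Theorem 4.1). For Lipschitz images there are exactly two cases: either the denoised image depends on at most one coordinate and the distance is at most $\delta/2$, or the distance is of order $\varepsilon$ (Corollary 4.2). In the second case, one more bit of accuracy costs about three more bits of depth.

The heuristic reason is the following. With integer values, an oblique step of height $H$ costs more than $H$ per unit length, and in a typical direction the excess is of order $\log H$. It therefore pays to gather the level lines into bunches. Balancing the relative excess $(\log H)/H$ against the fidelity term $(H\delta)^2$ gives $H\delta\approx\varepsilon$.

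Section 2 contains the inequality which makes this rigorous: on integer-valued functions, the excess of $J_{iso}$ controls the variation of $\log(1+|\nabla z|)$. In Section 3 we keep the pixel size fixed and study large ramps with a slope of at most half a level per pixel. There the logarithm is present for almost every direction and absent for rational ones. Section 4 treats general images. In Section 5 we show that, for convex one-homogeneous energies with a finite stencil, a uniform $O(\delta)$ bound in the maximum norm forces a crystalline anisotropy.

We know of no earlier study of the size of this error, but several works are close. Schiemann and Manns [14] observe that integrality constraints interfere with the discretization of the total variation, and restore convergence, for a fixed set of values, by coupling two meshes. Caillaud and Chambolle [2] show, for real-valued images, that $J_{iso}$ has an energy error of order $h^{2/3}$ on an edge in one diagonal direction, $h$ being the mesh size. Anisotropic and crystalline limits of discrete perimeters are studied in [5, 6]. The balance which produces the exponent $1/3$ is the one of Müller's sawtooth patterns [12]; related staircases arise for Perona–Malik energies [9, 11]. Lemma 2.1 was suggested by the role of entropy in the time reversal of diffusions [8].

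## 2 The discrete framework

### 2.1 Notation

We write $\partial_iz(x)=z(x+e_i)-z(x)$ and $\nabla=(\partial_1,\partial_2)$. On $\Lambda$, differences which leave the grid are set to zero. Thus $J_{iso}(z)=\sum|\nabla z|$.

For $q\in\mathbb R^2$ and $|\nu|\le1$ we define the *excess*

$$d_\nu(q)=|q|-\nu\cdot q\ \ge0 .$$

With $\hat q=q/|q|$, one has

$$|q|\,|\hat q-\nu|^2\le 2d_\nu(q). \tag{3}$$

If $|\nu|=1$, then (3) is an equality, and moreover

$$(\nu^\perp\cdot q)^2=(|q|+\nu\cdot q)\,d_\nu(q). \tag{4}$$

A unit vector $\nu$ is *exceptional* if $\nu_1\nu_2(\nu_1-\nu_2)=0$. An *admissible arc* is a closed arc of the unit circle containing none of these six directions. In this section $\Gamma$ is an admissible arc, and the constants $c,C>0$ depend only on $\Gamma$.

### 2.2 An entropy

The vector $\nabla z(x)$ is the gradient of the affine interpolant of $z$ on the lower left half of the square $x+[0,1]^2$. The gradient on the other half is

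$$\nabla'z(x)=\big(\partial_1z(x+e_2),\ \partial_2z(x+e_1)\big).$$

It does not appear in $J_{iso}$, and we first need to control it. Consider the linear forms $\ell_1(q)=q_1$, $\ell_2(q)=-q_2$, $\ell_3(q)=q_2-q_1$. Their sum is zero, and their kernels are spanned by exceptional directions. Each side of the upper triangle belongs to a lower triangle, so that

$$\ell_i(\nabla'z(x))=\ell_i(\nabla z(x+s_i)),\qquad s_1=e_2,\quad s_2=e_1,\quad s_3=0. \tag{5}$$

Hence a function of the form $\sum_if_i(\ell_i(q))$ has the same sum over both families of triangles, up to boundary terms. The excess is comparable to such a function.

**Lemma 2.1** *For $\nu\in\Gamma$ there is a function $\Phi_\nu(q)=\sum_{i=1}^3f_{i,\nu}(\ell_i(q))$ with*

$$c\,d_\nu(q)\le\Phi_\nu(q)\le C\,d_\nu(q)\qquad\text{for all }q\in\mathbb R^2 .$$

*For $t\in\mathbb Z$ and $\nu,\nu'\in\Gamma$, one has $|f_{i,\nu}(t)|\le C|t|\log(2+|t|)$ and $|f_{i,\nu}(t)-f_{i,\nu'}(t)|\le C|t|\,|\nu-\nu'|$.*

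*Proof.* None of the forms vanishes on $\Gamma$. For this proof we renumber them, and change all three signs if necessary, so that $\ell_1,\ell_2>0>\ell_3$ on $\Gamma$. With $0\log0=0$ and $t^-=\max\{-t,0\}$, set

$$\Psi_\nu(q)=\sum_{i=1}^3\ell_i(q)\log\left|\frac{\ell_i(q)}{\ell_i(\nu)}\right|,\qquad \Phi_\nu(q)=\Psi_\nu(q)+K\big(\ell_1(q)^-+\ell_2(q)^-\big).$$

The bounds on $f_{i,\nu}$ are clear. The function $\Psi_\nu(q)$ is continuous in $(\nu,q)$. It is positively one-homogeneous in $q$ because $\sum\ell_i=0$, so we may assume $|q|=1$.

On the cone $\mathcal C=\{\ell_1\ge0,\ \ell_2\ge0\}$ put $\tau=\ell_1/(\ell_1+\ell_2)$, and let $\tau_0=\tau(\nu)$. There,

$$\Phi_\nu=\Psi_\nu=(\ell_1+\ell_2)\Big(\tau\log\frac\tau{\tau_0}+(1-\tau)\log\frac{1-\tau}{1-\tau_0}\Big).$$

The relative entropy in brackets lies between $2(\tau-\tau_0)^2$ and $(\tau-\tau_0)^2/(\tau_0(1-\tau_0))$. As $\tau$ is a bi-Lipschitz function of the angle on $\mathcal C$, it is comparable to $|q-\nu|^2=2d_\nu(q)$.

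Outside the interior of $\mathcal C$ we have $c\le d_\nu(q)\le2$. By compactness it suffices to make $\Phi_\nu$ positive there. The pairs $(\nu,q)$ in this region with $\Psi_\nu(q)\le0$ form a compact set. On that set $q\notin\partial\mathcal C$, by the previous paragraph, so $\ell_1^-+\ell_2^-$ has a positive lower bound. It remains to take $K$ large. □

### 2.3 The cost of a change of slope

Let $z:\mathbb Z^2\to\mathbb Z$ and $\rho=|\nabla z|$. Let $\eta:\mathbb Z^2\to[0,1]$ have finite support, let $\nu:\mathbb Z^2\to\Gamma$, and assume that both vary by at most $\vartheta$ between nearest neighbours. With $U=\operatorname{supp}\eta+\{-1,0,1\}^2$, put

$$\mathcal D=\sum\eta\,d_\nu(\nabla z)+\vartheta\sum_U\rho\log(2+\rho).$$

The second term will always be negligible.

**Proposition 2.2** *One has $\displaystyle\sum\eta\,|\partial_1\log(1+\rho)|\le C\,\mathcal D$.*

*Proof.* By (5) and a shift of the summation index,

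$$\sum_x\eta(x)\Phi_{\nu(x)}(\nabla'z(x))=\sum_i\sum_x\eta(x-s_i)\,f_{i,\nu(x-s_i)}\big(\ell_i(\nabla z(x))\big).$$

Replacing $x-s_i$ by $x$ changes the right-hand side by at most $C\vartheta\sum_U\rho\log(2+\rho)$. Lemma 2.1 then gives

$$\sum\eta\,d_\nu(\nabla'z)\le C\mathcal D. \tag{6}$$

Now let $q\ne q'$ be integer vectors with $\ell_i(q)=\ell_i(q')$ for some $i$, and let $\Delta=|q-q'|$. Since $q-q'$ has an exceptional direction, $|\nu^\perp\cdot(q-q')|\ge c\Delta$ for $\nu\in\Gamma$. By (4),

$$\Delta^2\le C(|q|+|q'|)\big(d_\nu(q)+d_\nu(q')\big).$$

Assume $|q|\ge|q'|$. Integrality gives $\Delta\ge1$, so $|q|+|q'|\le2\Delta(1+|q'|)$. Therefore

$$\log\frac{1+|q|}{1+|q'|}\le\frac{\Delta}{1+|q'|}\le\frac{2\Delta^2}{|q|+|q'|}\le C\big(d_\nu(q)+d_\nu(q')\big).$$

By (5), this applies with $\nu=\nu(x)$ to the pairs $(\nabla z(x),\nabla'z(x))$ and $(\nabla'z(x),\nabla z(x+e_1))$. We multiply by $\eta(x)$ and sum. The terms containing $\nabla'z$ are bounded by (6), and those containing $\nabla z(x+e_1)$ by one more shift of the index. □

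### 2.4 From changes of slope to the error

A function which is flat on a large set can follow a sloping function $v$ closely only if it climbs often. If it climbs with large gradients, Proposition 2.2 makes each climb expensive.

We keep the notation of Section 2.3. Let $v:\mathbb Z^2\to\mathbb R$, $\gamma\in\mathbb R$, $M>0$, $Q\ge1$, and let $\zeta$ be finitely supported with $\eta\le\zeta\le1$. Define

$$\mathcal F=\{x:\ \rho(x)=0,\ \ |z-v|\le M\text{ at }x\text{ and at }x+e_1\},$$

$$A=|\gamma|\sum_{\mathcal F}\zeta-\sum\zeta\,|\partial_1v-\gamma|-\sum\big(\zeta-\eta\chi_{\{\rho\ge Q\}}\big)\rho-M\sum|\partial_1\zeta| . \tag{7}$$

**Proposition 2.3** *One has $A\log(1+Q)\le CM\mathcal D$.*

*Proof.* Assume $\gamma\ge0$; otherwise change the sign of $T$ below. Let $T$ be the truncation of $z-v$ to $[-M,M]$. Then $-\partial_1T=\theta\,(\partial_1v-\partial_1z)$, with $0\le\theta\le1$ and $\theta=1$ on $\mathcal F$.

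For $0<t<Q$ put $\omega_t=\zeta-\eta\chi_{\{\rho>t\}}$. We have $0\le\omega_t\le\zeta-\eta\chi_{\{\rho\ge Q\}}$, and $\omega_t=\zeta$ on $\mathcal F$. Hence

$$-\sum\omega_t\,\partial_1T\ \ge\ A+M\sum|\partial_1\zeta| .$$

Summing by parts, the left-hand side is at most $M\sum|\partial_1\omega_t|$. It follows that

$$A\le M\Big(\sum\eta\,|\partial_1\chi_{\{\rho>t\}}|+\vartheta\sum_U\chi_{\{\rho>t\}}\Big).$$

Integration over $(0,Q)$ against $dt/(1+t)$ yields

$$A\log(1+Q)\le M\Big(\sum\eta\,|\partial_1\log(1+\rho)|+\vartheta\sum_U\rho\Big),$$

and Proposition 2.2 concludes. □

### 2.5 Rounding a profile

The upper bounds use the following estimate.

**Lemma 2.4** *Let $\varphi\in C^1(\mathbb R)$, with $\varphi'$ nonnegative and $1$-Lipschitz. Let $s:\mathbb Z^2\to\mathbb R$, $y=\lfloor\varphi\circ s\rfloor$ and $t=\varphi'(s(x))$. If $\nu$ is any unit vector with $|\nabla s(x)-\nu|\le1/(1+t)$, then $d_\nu(\nabla y(x))\le C/(1+t)$, with $C$ absolute.*

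*Proof.* Write $\nabla y(x)=t\nu+r$. In each component of $r$, the Taylor remainder contributes at most $2$, the rounding at most $1$, and $t(\nabla s-\nu)$ at most $1$. So $|r|\le6$, and the excess is at most $2|r|\le12$. If $t\ge12$, it is at most $36/t$ by (4). □

## 3 Ramps

In this section $J=J_{iso}$, $\delta=1$, and $g(x)=p\cdot x$ with $0<|p|\le1/2$. We put $\nu=\hat p$ and $\mu=\lambda|p|$. Let $w$ solve (1), let $z$ be any solution of (2), and let $r_N=\|z-w\|/N$ be their root mean square distance. We write $r_N\asymp H$ when $cH\le\liminf_Nr_N\le\limsup_Nr_N\le CH$.

**Theorem 3.1**

*(i) If $\nu$ is exceptional, then $\limsup_N r_N\le1/2$.*

*(ii) Let $\nu=\hat q$ belong to an admissible arc $\Gamma$, where $q\in\mathbb Z^2$ has coprime coordinates. For $\mu\ge\mu_0(\Gamma,q)$,*
$$r_N\asymp\big(\mu\log(1+|q|)\big)^{1/3},$$
*with constants depending only on $\Gamma$.*

*(iii) Assume that, for some $c_0,\tau>0$, one has $|\nu^\perp\cdot q|\ge c_0|q|^{-\tau}$ for all $q\in\mathbb Z^2\setminus\{0\}$. For $\mu\ge\mu_0(\nu)$,*
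$$r_N\asymp(\mu\log\mu)^{1/3},$$
*with constants depending only on $\nu$.*

The assumption of (iii) holds for almost every direction.

*Proof.* Let $\langle f\rangle=N^{-2}\sum_\Lambda f$. The symbols $O$ and $o$ refer to $N\to\infty$ with $\lambda,p$ fixed. Since $\sum\nu\cdot\nabla(y-g)$ telescopes, the energy of any $y$ equals, up to an additive constant,

$$\lambda\sum d_\nu(\nabla y)+\tfrac12\|y-g\|^2+O\big(\sqrt N\,\|y-g\|\big). \tag{8}$$

Comparing $w$ with $g$ gives $\|w-g\|^2=O(N)$, so we may replace $w$ by $g$ in $r_N$. In case (i), the rounding of $g$ has zero excess off the last row and column, and (8) gives the result.

In case (ii) let $k=\log(1+|q|)$ and $R=|q|$. In case (iii) let $k=\log\mu$, $R=\infty$ and $\Gamma=\{\nu\}$. Put $H=(\mu k)^{1/3}$, which we may assume large.

*Upper bound.* Choose $W\ge1$ such that $\min\{R,(W-|t|)^+\}$ has integral $H$. Then $W\le H$, so $2W\le H/|p|$. Let $\varphi'$ be the extension of this function with period $H/|p|$, let $\varphi(0)=0$, and set $y(x)=\lfloor\varphi(\nu\cdot x)\rfloor$. We have $|y-g|\le H+1$.

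The excess of $y$ vanishes at $x$ if $\varphi'=0$ on $[\nu\cdot x-1,\nu\cdot x+1]$. In case (ii) it also vanishes if $\varphi'=|q|$ on this interval, since then $\nabla y(x)=q$. Elsewhere we use Lemma 2.4. A strip of unit width contains at most $CN$ points of $\Lambda$, so each period contributes at most $CN\log(2+\min\{R,W\})\le CNk$. The last row and column contribute $O(N)$. Thus

$$\lambda\langle d_\nu(\nabla y)\rangle\le C\mu k/H+o(1)=CH^2+o(1).$$

By (8) and the minimality of $z$,

$$\langle(z-g)^2\rangle\le CH^2+o(1),\qquad\langle d_\nu(\nabla z)\rangle\le C|p|\,k/H+o(1). \tag{9}$$

*Lower bound.* Pass to a subsequence along which $r_N\to\sigma$, and let $M>5\sigma$. We apply Proposition 2.3 with $v=g$, $\gamma=p_1$, the constant field $\nu$, and $\zeta=\eta$. For $\eta$ we take a cutoff supported in $[2,N-3]^2$, equal to $1$ on all but $o(N^2)$ pixels, with $\vartheta=N^{-1/2}$. Since $\sum\rho^2=O(N^2)$, the last terms of $\mathcal D$ and of $A$ are $o(N^2)$.

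For large $\mu$, (9) gives $\langle\rho\rangle=|p|+\langle d_\nu(\nabla z)\rangle+o(1)\le0.6$. A nonzero value of $\rho$ is at least $1$, so $\rho$ vanishes on a fraction at least $0.4$ of the pixels. By Chebyshev's inequality, $\mathcal F$ has density at least $0.4-2/25>0.3$.

Let $\alpha$ be the least distance from $\nu$ to the direction of a nonzero integer vector of length less than $Q$. By (3) and (9),

$$\langle\rho\,\chi_{\{\rho<Q\}}\rangle\le C|p|\,\frac{k}{H\alpha^2}+o(1).$$

In case (ii) take $Q=|q|$. No shorter nonzero integer vector is parallel to $q$, so $\alpha\ge|q|^{-2}$. In case (iii) take $Q=H^{1/(4\tau+4)}$, so that $\alpha\ge c_0H^{-1/4}$. In both cases $\log(1+Q)\ge ck$, and $k/(H\alpha^2)\to0$ as $\mu\to\infty$.

For large $\mu$ and $N$ we therefore have $A\ge c|p|N^2$. Proposition 2.3 and (9) give $c|p|k\le CM|p|k/H$. Hence $M\ge cH$, and $\sigma\ge cH$. □

## 4 General images

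Let $\Omega=(0,1)^2$, $g\in L^\infty(\Omega)$ and $\lambda>0$. Norms are now those of $L^2(\Omega)$, and we refer to [1] for standard facts on $BV$ functions. Let $w$ minimize

$$E(u)=\lambda|Du|(\Omega)+\tfrac12\|u-g\|^2 .$$

For $h=1/N$, we identify a function on $\Lambda$ with the function which is constant on each pixel $hx+[0,h)^2$. Conversely, continuous functions appearing in lattice sums are evaluated at $hx$. Put

$$E_h(u)=\lambda h\,J_{iso}(u)+\tfrac12\|u-g\|^2 .$$

Let $w^h$ be the real-valued minimizer of $E_h$, and $z^h$ any minimizer with values in $\delta\mathbb Z$. They solve (1) and (2), with parameter $\lambda/h$, for the pixel averages of $g$.

Write $Dw=p\,dx+D^sw$, with $D^sw$ singular. The lower bound requires the following condition.

**(H)** The image of the measure $|p|\,dx$ under the map $\hat p$ is not singular with respect to arc length on the unit circle.

It asks for no smoothness, and $w$ may have edges. We can now state the main result. Recall that $\varepsilon=(\delta\log(1/\delta))^{1/3}$.

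**Theorem 4.1** *There are $C,\delta_0>0$, depending on $g$ and $\lambda$, such that for $\delta\le\delta_0$,*
$$\limsup_{h\to0}\|z^h-w^h\|\le C\varepsilon .$$
*If (H) holds, then also, for some $c=c(g,\lambda)>0$,*
$$\liminf_{h\to0}\|z^h-w^h\|\ge c\,\varepsilon .$$

**Corollary 4.2** *Let $g$ be Lipschitz. If $w$ depends on at most one of the two coordinates, then $\limsup_{h\to0}\|z^h-w^h\|\le\delta/2$. In every other case both bounds of Theorem 4.1 hold.*

In the rest of this section, constants may depend on $g$ and $\lambda$, but not on $\delta$ or $h$.

### 4.1 The upper bound

**Lemma 4.3** *For small $\delta$, $\limsup_{h\to0}E_h(z^h)\le E(w)+C\varepsilon^2$.*

*Proof.* Let $W=\lceil(\varepsilon/\delta)^{1/2}\rceil$, $H=W^2$ and $s=H\delta$, so that $s$ is of order $\varepsilon$. By density, choose $v\in C_c^\infty(\mathbb R^2)$ with $E(v)\le E(w)+s^2$.

For $\theta$ uniformly distributed in $(0,1)$, let $v_\theta=s\lfloor v/s+\theta\rfloor$. At each point $v_\theta$ has mean $v$ and variance at most $s^2/4$. By the coarea formula its mean total variation is that of $v$. So the mean of $E(v_\theta)$ is at most $E(v)+s^2/8$.

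We fix $\theta$ with $E(v_\theta)\le E(w)+2s^2$, such that the numbers $s(k-\theta)$, $k\in\mathbb Z$, are regular values of $v$ whose level curves meet $\partial\Omega$ in sets of zero length. Then $v_\theta$ is a multiple of $s$ plus a finite sum of functions $s\chi_B$, where the sets $B$ are nested and have smooth compact boundaries. Moreover $|Dv_\theta|(\Omega)=s\sum_B\mathcal H^1(\partial B\cap\overline\Omega)$.

Fix one such $B$. Let $b$ be the signed distance to $\partial B$, positive in $B$, and let $n$ be a smooth field with $|n|\le1$ which equals $Db$ near $\partial B$. Let $\varphi$ increase from $0$ to $H$, with $\varphi'(t)=(W-|t|)^+$. On $\mathbb Z^2$ define

$$y_B(x)=\delta\lfloor\varphi(b(hx)/h)\rfloor .$$

Then $y_B\to s\chi_B$ boundedly and almost everywhere. If $\zeta\in C_c^\infty(\mathbb R^2;[0,1])$ equals $1$ on $\overline\Omega$, then

$$hJ_{iso}(y_B)\le h\sum_{\mathbb Z^2}\zeta\,n\cdot\nabla y_B+h\sum_{\mathbb Z^2}\zeta\,d_n(\nabla y_B).$$

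After a summation by parts, the first term tends to $s\int_{\partial B}\zeta$.

In the second term, only points with $|b|\le(W+1)h$ contribute. For small $h$, Lemma 2.4 bounds their excess by $C\delta/(1+\varphi'(b/h))$. For each integer $i$, the pixels of the points with $|b/h-i|\le1$ lie in $\{|b-ih|\le3h\}$. So the sum of $h\zeta$ over these points is at most $6\int_{\partial B}\zeta+o(1)$. Summing over $i$, and then letting $\zeta$ decrease to $\chi_{\overline\Omega}$, we get

$$\limsup_{h\to0}hJ_{iso}(y_B)\le s\Big(1+C\frac{\log(2+H)}H\Big)\mathcal H^1(\partial B\cap\overline\Omega).$$

We add the functions $y_B$ and the constant. The result takes values in $\delta\mathbb Z$ and converges to $v_\theta$. Since $J_{iso}$ is subadditive and $\log(2+H)/H\le C\varepsilon^2$, its limiting energy is at most $(1+C\varepsilon^2)E(v_\theta)$. □

By truncation, $|z^h|\le\|g\|_\infty+1$, and comparison with $0$ bounds $hJ_{iso}(z^h)$. So every sequence $h\to0$ has a subsequence along which

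$$z^h\to z\ \text{ in }L^2,\qquad hJ_{iso}(z^h)\to j .$$

We fix such a subsequence. By summation by parts, the measures which put the mass $h\nabla z^h(x)$ at $hx$ converge weakly-$*$ in $\Omega$ to $Dz$. In particular $|Dz|(\Omega)\le j$. Strong convexity gives $E(z)\ge E(w)+\frac12\|z-w\|^2$, hence

$$\lambda\big(j-|Dz|(\Omega)\big)+\tfrac12\|z-w\|^2\le\lim E_h(z^h)-E(w). \tag{10}$$

With Lemma 4.3 we obtain

$$\sigma:=\|z-w\|\le C\varepsilon,\qquad j\le|Dz|(\Omega)+C\varepsilon^2,\qquad j\le|Dw|(\Omega)+C\varepsilon . \tag{11}$$

The last inequality holds because the fidelity terms of $z$ and $w$ differ by at most $C\sigma$.

Inequality (10) applies equally to $w^h$. Sampling smooth functions shows that $\limsup E_h(w^h)\le E(w)$, and we recover the known convergence $w^h\to w$ (see [15]). The upper bound of Theorem 4.1 follows. For the lower bound we must show that $\sigma\ge c\varepsilon$, with $c$ independent of the subsequence.

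### 4.2 The directions of the gradient

Small integer gradients have few possible directions. To exploit this we show that the directions of $\nabla z^h$ are distributed like those of $Dw$, up to a power of $\varepsilon$. Write $Dw=\nu_w|Dw|$.

**Lemma 4.4** *Let $\psi(x,e)$ be defined for $x\in\overline\Omega$ and $|e|\le1$, bounded by $L$ and $L$-Lipschitz. Then*

$$\limsup_{h\to0}\Big|\,h\sum|\nabla z^h|\,\psi\big(hx,\widehat{\nabla z^h}\big)-\int_\Omega\psi(x,\nu_w)\,d|Dw|\,\Big|\le CL\,\varepsilon^{1/3}.$$

*Proof.* We use the optimality condition for $w$ (see [4]). There is a field $\xi$ on $\mathbb R^2$, vanishing outside $\Omega$, with

$$|\xi|\le1,\qquad\lambda\operatorname{div}\xi=(w-g)\chi_\Omega,\qquad-\int w\operatorname{div}\xi=|Dw|(\Omega).$$

Its divergence is bounded, since $\|w\|_\infty\le\|g\|_\infty$.

Let $r=\varepsilon^{2/3}$. Compose $\xi$ with the dilation of ratio $1+r$ about the centre of $\Omega$, and mollify at radius $r/8$. We obtain $\xi_r\in C_c^\infty(\Omega;\mathbb R^2)$ with $|\xi_r|\le1$, $|D\xi_r|\le C/r$ and $|\operatorname{div}\xi_r|\le C$. In $\int w\operatorname{div}\xi_r$ both operations can be transferred to $w$, which they change by at most $Cr$ in $L^1$, because $w\in BV$. Hence

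$$\int d_{\xi_r}(\nu_w)\,d|Dw|=|Dw|(\Omega)+\int w\operatorname{div}\xi_r\le Cr .$$

Using (11), we also get

$$\lim h\sum d_{\xi_r}(\nabla z^h)=j+\int z\operatorname{div}\xi_r\le C(r+\varepsilon)\le Cr .$$

The field $X(x)=\psi(x,\xi_r(x))\,\xi_r(x)$ has compact support and Lipschitz constant at most $CL/r$. By (3), for every $q$,

$$\big|\,|q|\psi(x,\hat q)-X\cdot q\,\big|\le2L|q|\,|\hat q-\xi_r|\le2L\sqrt{2|q|\,d_{\xi_r}(q)} .$$

By Cauchy–Schwarz, the two quantities in the statement are thus, in the limit, within $CL\sqrt r$ of $\int X\cdot Dz$ and $\int X\cdot Dw$ respectively. These two integrals differ by $|\int(z-w)\operatorname{div}X|\le CL\varepsilon/r$. Finally $\sqrt r=\varepsilon/r=\varepsilon^{1/3}$. □

### 4.3 The lower bound

Assume (H). Let $Z$ be a Borel null subset of the circle which contains the exceptional directions and carries the singular part of the image measure. The set $P=\{p\ne0,\ \hat p\notin Z\}$ has positive area, and the image of $\chi_P|p|\,dx$ under $\hat p$ is absolutely continuous.

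Choose $x_0\in P$ which is a density point of $P$, a Lebesgue point of $p$, and a point where $D^sw$ has zero density. Put $p_0=p(x_0)$, $\nu_0=\hat p_0$ and $\kappa=|p_0\cdot e_1|>0$. Take $a\in(0,1/4)$ so small that the directions of the points of the disc $\{|y-\nu_0|\le2a\}$ form an admissible arc $\Gamma$. Define $\beta$ by $\beta(2+8/a^2)=\kappa/8$.

A sufficiently concentrated bump at $x_0$ gives $\zeta\in C_c^\infty(\Omega;[0,1])$ such that, with $V=\int\zeta>0$,

$$\int\zeta\,d|Dw-p_0\,dx|+|p_0|\int_{\Omega\setminus P}\zeta\le\beta V . \tag{12}$$

None of these choices depends on $\delta$ or on the subsequence.

By (11) and the definition of $|Dz|(\Omega)$, there is $n\in C_c^\infty(\Omega;\mathbb R^2)$ with $|n|\le1$ and

$$\lim h\sum d_n(\nabla z^h)\le C\varepsilon^2 . \tag{13}$$

Let $b:\mathbb R^2\to[0,1]$ be Lipschitz, equal to $1$ for $|y-\nu_0|\le a$ and to $0$ for $|y-\nu_0|\ge2a$. Set $\eta=\zeta\,b(n)$. Let $\nu$ be obtained by projecting $n$ on the disc above and normalizing. It is Lipschitz with values in $\Gamma$, and $\nu=\hat n$ wherever $\eta>0$.

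Let $\bar w^h$ denote the pixel averages of $w$, and put $m=2\sigma/\sqrt V+\delta$. We apply Proposition 2.3 to the integer-valued function $z^h/\delta$, with

$$v=\bar w^h/\delta,\qquad\gamma=h\,(p_0\cdot e_1)/\delta,\qquad M=m/\delta,\qquad Q=\delta^{-1/36},$$

and we multiply $\mathcal D$ and $A$ by $h\delta$. All the bounds below are understood in the limit $h\to0$, with $\delta$ fixed.

*The quantity $\mathcal D$.* We have $\vartheta=O(h)$, with a constant depending on $n$. Since $\rho\le C/\delta$ and $h\delta\sum\rho$ is bounded, the second term of $h\delta\mathcal D$ tends to $0$. As $|\hat q-\hat n|\le2|\hat q-n|$, (3) gives $d_{\hat n}\le4d_n$. So by (13),

$$h\delta\,\mathcal D\le C\varepsilon^2 . \tag{14}$$

*The first term of (7).* The pixels where $\nabla z^h\ne0$ have total area at most $h^2J_{iso}(z^h)/\delta$, which tends to $0$. By Chebyshev's inequality, the other conditions defining $\mathcal F$ fail on an area at most $2\sigma^2/m^2\le V/2$. So this term is at least $\kappa V/2$.

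*The second and fourth terms.* Let $f=w-p_0\cdot x$. The difference between the averages of $f$ on a pixel $\Pi$ and on $\Pi+he_1$ is at most $h^{-2}\int_0^h|Df|(\Pi+te_1)\,dt$. Hence the second term is at most $\int\zeta\,d|Df|\le\beta V$. The fourth is at most $Cm\le C\varepsilon$.

*The third term.* It is at most $S_1+S_2$, where

$$S_1=h\sum\zeta\,(1-b(n))\,|\nabla z^h|,\qquad S_2=h\sum_{\{\rho<Q\}}\zeta\,|\nabla z^h| .$$

Where $b(n)<1$ we have $|n-\nu_0|>a$, and (3) gives $a^2|q|\le4d_n(q)+4d_{\nu_0}(q)$ for all $q$. Since $d_{\nu_0}$ is $2$-Lipschitz and vanishes at $p_0$, (12) yields $\int\zeta\,d_{\nu_0}(\nu_w)\,d|Dw|\le2\beta V$. By (13) and Lemma 4.4 with $\psi=\zeta(x)(1-\nu_0\cdot e)$,

$$S_1\le8\beta V/a^2+C\varepsilon^{1/3}.$$

Let $\mathcal R$ be the set of directions of the nonzero integer vectors of length less than $Q$. It has at most $CQ^2$ elements. Put $t=\delta^{1/12}$, and apply Lemma 4.4 with $\psi=\zeta(x)(1-\operatorname{dist}(e,\mathcal R)/t)^+$. With (12), we find

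$$S_2\le\beta V+\int_{P\cap\{\operatorname{dist}(\hat p,\mathcal R)<t\}}|p|\,dx+C\,\frac{\varepsilon^{1/3}}t .$$

The directions within distance $t$ of $\mathcal R$ have total length at most $CQ^2t=C\delta^{1/36}$. By absolute continuity, the integral tends to $0$ with $\delta$. So does $\varepsilon^{1/3}/t$.

Altogether, for small $\delta$,

$$h\delta A\ge\frac{\kappa V}2-\beta V\Big(2+\frac8{a^2}\Big)-\frac{\kappa V}8=\frac{\kappa V}4 .$$

Proposition 2.3 and (14) now give $\log(1/\delta)\le Cm\varepsilon^2/\delta$, that is, $m\ge c\varepsilon$. As $\delta/\varepsilon\to0$, we obtain $\sigma\ge c\varepsilon$ for small $\delta$. This completes the proof of Theorem 4.1. □

### 4.4 Lipschitz images

*Proof of Corollary 4.2.* Suppose that $w$ depends on at most one coordinate. As in Lemma 4.3, some $w_\theta=\delta\lfloor w/\delta+\theta\rfloor$ satisfies $E(w_\theta)\le E(w)+\delta^2/8$. It is a function of one coordinate with finitely many jumps, so the energies $E_h$ of its samples tend to $E(w_\theta)$. By (10), $\|z-w\|\le\delta/2$.

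It remains to show that this is the only case in which (H) fails. Extend $g$ and $w$ by even reflections to the torus $\mathbb R^2/(2\mathbb Z)^2$. By symmetry and uniqueness, the extension of $w$ solves the same problem on the torus. We use three known facts.

- The solution map is nonexpansive in $L^\infty$ [4]. As it commutes with translations, $w$ is Lipschitz.
- Each set $B_t=\{w>t\}$ minimizes $\lambda\operatorname{Per}(B)+\int_B(t-g)$ [4]. In particular $\operatorname{Per}(B_t)\le\operatorname{Per}(B)+C|B\triangle B_t|$ for all $B$.
- In dimension two, the boundary of a set with this last property is a finite union of disjoint closed $C^1$ curves [10, Theorems 21.8 and 28.1]. The first variation bounds their curvature, so they are $C^{1,1}$.

If (H) fails, $\hat p$ belongs to a fixed null set almost everywhere on $\{p\ne0\}$. By the coarea formula, for almost every $t$ the normal to $\partial B_t$ belongs to this set at almost every point. The angle of the normal is a Lipschitz function of arc length, and the derivative of such a function vanishes almost everywhere on the preimage of a null set. So each component of $\partial B_t$ is a closed geodesic.

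The sets $B_t$ are nested, so these geodesics do not cross, and they are therefore all parallel. The family is invariant under the reflections, so the common direction is that of an axis. By the coarea formula again, one partial derivative of $w$ vanishes. □

## 5 Other discretizations

One may hope to recover the bound of [3] with a better stencil. Let $S\subset\mathbb Z^2$ be finite. Let $F:\mathbb R^S\to[0,\infty)$ be convex, positively one-homogeneous and invariant under the addition of constants. Put

$$J_F(u)=\sum_{x:\,x+S\subset\Lambda}F\big(u(x+\cdot)\big).$$

We call $u(x+\cdot)$, taken modulo constants, the *pattern* of $u$ at $x$. Let $P_p$ be the pattern of the linear function $p\cdot x$. The anisotropy of $J_F$ is the function $p\mapsto F(P_p)$.

**Proposition 5.1** *Let $J=J_F$ and $\delta=1$. Assume that there is $K$ such that, for all $N$, $\lambda$ and $g$, some solution of (2) satisfies $\max|z-w|\le K$. Then $F(P_p)$ is a maximum of finitely many linear functions of $p$. In particular it is not the Euclidean norm.*

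*Proof.* Let $\mathcal P$ be the finite set of integer patterns with oscillation at most $2K+2+\operatorname{diam}S$. Consider the linear program

$$\phi(p)=\min\Big\{\sum_{P\in\mathcal P}\alpha_PF(P):\ \alpha_P\ge0,\ \sum_{P\in\mathcal P}\alpha_PP=P_p\Big\}.$$

Its value is polyhedral and positively one-homogeneous in $p$, and $\phi(p)\ge F(P_p)$ by sublinearity. It is enough to prove the opposite inequality for $0<|p|\le1$. Take $g=p\cdot x$.

The patterns of any $u$ have a sum of size $O(\sqrt N\|u\|)$, by telescoping. Using a subgradient of $F$ at $P_p$, we get $J_F(g+u)\ge J_F(g)-C\sqrt N\|u\|$, and hence $\|w-g\|^2=O(N)$. Thus all but $O(N)$ patterns of $z$ belong to $\mathcal P$, and the remaining ones have total norm $O(N)$. The mean pattern of $z$ tends to $P_p$, since $\|z-g\|=O(N)$. Any limit of the frequencies of the patterns is therefore feasible, and

$$\phi(p)\le\liminf_N J_F(z)/N^2 .$$

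For large $R$, let $\varphi(0)=0$, and let $\varphi'$ be $R^2$-periodic, equal to $R$ on $(0,R)$ and to $0$ on $(R,R^2)$. The function $y=\lfloor\varphi(p\cdot x)\rfloor$ is within $R^2+1$ of $g$. Its pattern is $RP_p+O(1)$ on a limiting fraction $1/R+O(R^{-2})$ of the pixels, of size $O(R)$ on a fraction $O(R^{-2})$, and zero elsewhere. Since $F$ is Lipschitz, comparing $z$ with $y$ gives

$$\phi(p)\le F(P_p)+\frac CR+\frac{(R^2+1)^2}{2\lambda}.$$

We let $\lambda\to\infty$ and then $R\to\infty$. □

## 6 Conclusion

The rounding property of [3] does not pass from the continuous total variation to its isotropic discretization. On fine grids the error $\delta/2$ is replaced by one of exact order $(\delta\log(1/\delta))^{1/3}$, for every Lipschitz image whose solution depends on both coordinates. Within the class of Section 5, no discretization is both exactly isotropic and uniformly accurate to $O(\delta)$ at every pixel.

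Theorem 4.1 lets $h\to0$ before $\delta\to0$, and only for ramps have we covered slopes comparable to one level per pixel. A joint estimate in $h$ and $\delta$ for general images remains to be found. We also do not know the best exponent that another isotropic discretization can achieve.
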